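\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newtheorem*{examplecont}{Example 1 (continued)}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}

\title{A Direct Proof of the Gr\"obner Basis Test for Identifiability of Chemical Reaction Networks from Stationary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A snapshot of a cell population at steady state can determine the rate constants of a chemical reaction network at most up to a common factor. For the linear noise approximation of a mass action network with a unique, exponentially stable equilibrium, Grunberg and Del Vecchio showed that there is no further ambiguity when a certain ideal has reduced Gr\"obner basis $\{1\}$. We prove their theorem by one substitution and one matrix inversion. The proof needs no varieties and no theory of rank, and it yields a formula for the ratios of the rate constants. It also applies to polynomially constrained parameter sets, and to populations with finitely many cell types, known rate perturbations, and calibrated constitutive reporters. In the latter case, a short calculation with exponentials replaces the identifiability theorem for Gaussian mixtures and the matching of mixture components to cell types.
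\end{abstract}

\section{Introduction}\label{sec:intro}

Fitting a model to data is meaningful only if different parameter values predict different data. This property is called \emph{structural identifiability}~\cite{BA}, and it is \emph{global} when it holds throughout the parameter set. One way to establish it is to rearrange the model into equations that are linear in the parameters and can be solved for them. Ljung and Glad developed this approach for differential equation models~\cite{LG}.

For chemical reaction networks, the answer depends on what is observed. Craciun and Pantea treated the deterministic rate equations~\cite{CP}, Enciso, Erban, and Kim the Markov chain model~\cite{EEK}, and Faul, Hoessly, and Xia the Langevin approximation~\cite{FHX}. These works assume access to the dynamics, whereas many single cell experiments provide only a stationary distribution. For stationary data from linear diffusions, Dettling et al.\ characterized identifiability through the rank of the Lyapunov equation, viewed as a linear system for the drift~\cite{DHADH}.

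Grunberg and Del Vecchio studied stationary data for general mass action networks under the linear noise approximation (LNA)~\cite{GDV,GDVcdc}. They observed that the stationary mean $x$ and covariance $P$ satisfy a system $A(x,P)k=0$ that is linear in the vector $k$ of rate constants. Their main theorem~\cite[Theorem 3.2]{GDV} says that $k$ is globally identifiable up to scale if an ideal built from this system and the minors of $A$ has reduced Gr\"obner basis $\{1\}$. Their proof reduces identifiability to the emptiness of a set defined by a rank inequality, translates that inequality into minors with two lemmas, compares the set with a real variety, and applies the Nullstellensatz. The shortest earlier argument we know, the proof of \cite[Theorem 4.1]{GDV}, merges some of these steps but also passes through rank and the Nullstellensatz. To handle extrinsic noise, they add the identifiability theorem for Gaussian mixtures~\cite{YS} and an analysis of the possible assignments of mixture components to cell types.

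Here we prove the same theorem, under the same hypotheses, by solving for $k$. The Gr\"obner basis condition says that $1$ is a combination of the generators of the ideal. At the true parameters every generator other than the minors vanishes, so some minor does not, and inverting the corresponding submatrix gives $k$ up to scale. The linear system and the ideal are due to \cite{GDV}, and our substitution is the elementary direction of the Nullstellensatz, which is also the direction used there. The simplification comes from using a minor to solve the system, which makes the rank criterion, both rank lemmas, and the auxiliary sets unnecessary. The saving is larger for extrinsic noise with reporters, where we also dispense with the mixture theorem and the assignments. For that step we adapt Teicher's idea for mixtures of additively closed families~\cite{Teicher}.

Section~\ref{sec:setting} fixes the model and the definitions. Section~\ref{sec:main} proves the main theorem and then recovers the rank criterion of \cite{GDV}. Section~\ref{sec:discr} treats constrained parameter sets and model discrimination, and Section~\ref{sec:ext} treats extrinsic noise. No result of \cite{GDV} is used in any proof.

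\section{Problem Setting}\label{sec:setting}

\subsection{The linear noise approximation}

A chemical reaction network (CRN) has $n\ge1$ species and $r$ reactions in a known volume $\Omega$. We take $r\geq2$, since a single rate constant is trivially determined up to scale. Reaction $i$ has reactant vector $a_i\in\mathbb{Z}^n_{\ge0}$, net change $s_i\in\mathbb{Z}^n$, and rate constant $k_i$. With $x^{a}=\prod_j x_j^{a_j}$, the mass action drift, its Jacobian, and the diffusion matrix are
\[
f(x;k)=\sum_{i=1}^r k_ix^{a_i}s_i,\qquad J(x;k)=\frac{\partial f}{\partial x}(x;k),\qquad D(x;k)=\sum_{i=1}^r k_ix^{a_i}s_is_i^T .
\]
We call $k\in\RR^r_{\ge0}$ \emph{admissible} if $f(\cdot\,;k)$ has exactly one zero in $\RR^n_{\ge0}$ and this equilibrium is exponentially stable, that is, $J$ is Hurwitz there. The zero vector is not admissible. As in \cite{GDV}, we assume that every $k\in\RR^r_{>0}$ is admissible.

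For admissible $k$, the stationary distribution of the concentrations under the LNA~\cite{vK} is the Gaussian $\mathcal{N}(x,P/\Omega)$, where $x\ge0$ and the symmetric matrix $P$ form the unique solution of
\begin{equation}\label{eq:stat}
f(x;k)=0,\qquad J(x;k)P+PJ(x;k)^T+D(x;k)=0 .
\end{equation}
We denote this solution by $\cR(k)=(x,P)$, and we also use $\cR$ to name the CRN. Each of $f$, $J$, and $D$ is linear in $k$. Hence the $N=n(n+3)/2$ scalar equations in \eqref{eq:stat}, counting the matrix equation on and above the diagonal, take the form
\begin{equation}\label{eq:lin}
A(x,P)\,k=0,
\end{equation}
where $A$ is an $N\times r$ matrix whose entries are integer polynomials in the entries of $x$ and $P$.

\begin{example}\label{ex:one}
We borrow the running example of \cite{GDV}, which has the reactions $\emptyset\xrightarrow{k_1}\mathrm{X}$, $\mathrm{X}\xrightarrow{k_2}\emptyset$, and $2\mathrm{X}\xrightarrow{k_3}\mathrm{X}$. Here $f=k_1-k_2x-k_3x^2$ and $D=k_1+k_2x+k_3x^2$. Writing $p$ for the scalar $P$, we obtain
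\[
A(x,p)=\begin{bmatrix}1&-x&-x^2\\ 1&x-2p&x^2-4px\end{bmatrix}.
\]
\end{example}

\subsection{Identifiability}

Multiplying $k$ by a positive number does not change the solution of \eqref{eq:stat}. The definition from \cite{GDV} allows for this.

\begin{definition}\label{def:id}
Let $K$ be a set of admissible vectors. The CRN $\cR$ is \emph{stationary globally identifiable} over $K$ if, whenever $k,k'\in K$ and $\cR(k)=\cR(k')$, the vector $k'$ is a scalar multiple of $k$.
\end{definition}

\subsection{Certificates}

The ideal generated by polynomials $p_1,\dots,p_m$ is the set of sums $\sum_i q_ip_i$ with polynomial coefficients $q_i$. A Gr\"obner basis is by definition a subset of its ideal~\cite{CLO}. So if the reduced Gr\"obner basis is $\{1\}$, there is a polynomial identity
\begin{equation}\label{eq:cert}
1=q_1p_1+\dots+q_mp_m ,
\end{equation}
which we call a \emph{certificate}. We need nothing else about Gr\"obner bases. Computations are normally done over $\mathbb{Q}$, but real coefficients serve equally well in what follows.

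\section{Certifying Identifiability by Substitution}\label{sec:main}

We now state and prove \cite[Theorem 3.2]{GDV}. For a vector $k$, let $k_{-\ell}$ denote $k$ with entry $\ell$ deleted.

\begin{theorem}\label{thm:main}
Let $\cI\subseteq\mathbb{Q}[x,P,k,y]$ be the ideal generated by
\begin{enumerate}
\item[i)] the polynomials $y_j^2k_j-1$ for $j=1,\dots,r$,
\item[ii)] the entries of $A(x,P)k$,
\item[iii)] the $(r-1)\times(r-1)$ minors of $A(x,P)$.
\end{enumerate}
If the reduced Gr\"obner basis of $\cI$ is $\{1\}$, then $\cR$ is stationary globally identifiable over $\RR^r_{>0}$.
\end{theorem}

\begin{proof}
Let $k,k'>0$ satisfy $\cR(k)=\cR(k')=(x,P)$, and put $A=A(x,P)$, so that $Ak=Ak'=0$. Substitute $x$, $P$, $k$, and $y_j=k_j^{-1/2}$ into the certificate \eqref{eq:cert}. The generators i) and ii) become zero, so one of the minors is nonzero. Thus some $r-1$ rows of $A$ consist of an invertible matrix $B$ and one further column $b$, in position $\ell$ say. These rows of $Ak=0$ read $Bk_{-\ell}+k_\ell b=0$, that is,
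\begin{equation}\label{eq:solve}
k_{-\ell}=-k_\ell\,B^{-1}b .
\end{equation}
The same rows of $Ak'=0$ give $k'_{-\ell}=-k'_\ell B^{-1}b$. Hence $k'=(k'_\ell/k_\ell)\,k$.
\end{proof}

\begin{remark}
The proof uses only that $(x,P)$ solves \eqref{eq:lin} for both $k$ and $k'$. Uniqueness and stability of the equilibrium serve only to define $\cR$. The theorem also holds if only some of the generators are kept, since a certificate for a smaller list is a certificate for the full list.
\end{remark}

The rank criterion of \cite{GDV} played no part in this proof. For completeness we derive it too, with an explicit inverse. Write $A=[\,C\;\;c\,]$, where $c$ is the last column.

\begin{theorem}\label{thm:exact}
The CRN $\cR$ is stationary globally identifiable over $\RR^r_{>0}$ if and only if, for every $k>0$, the columns of $C$ are linearly independent at $(x,P)=\cR(k)$. In that case
\begin{equation}\label{eq:inverse}
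k_{-r}=-k_r\,(C^TC)^{-1}C^Tc .
\end{equation}
\end{theorem}

\begin{proof}
If the columns are independent, then $C^TC$ is invertible, and $Ck_{-r}+k_rc=0$ gives \eqref{eq:inverse}. So $\cR(k)$ determines $k$ up to scale. Conversely, suppose that $\cR$ is identifiable and that $Cv=0$ at $\cR(k)$. For small $\varepsilon>0$, the vector $k'=k+\varepsilon(v,0)$ is positive and solves \eqref{eq:lin} with the same $(x,P)$. By uniqueness in \eqref{eq:stat}, $\cR(k')=\cR(k)$, so $k'$ is a multiple of $k$. Their last entries agree, and therefore $v=0$.
\end{proof}

\begin{remark}
Let $V$ be the set of real triples $(x,P,k)$ with $k>0$, $Ak=0$, and $\rank A<r-1$, and let $V'$ be its subset where $x\ge0$. Theorem 3.1 of \cite{GDV} says that $V=\emptyset$ implies identifiability, which in turn implies $V'=\emptyset$. When $Ak=0$ and $k>0$, the column $c$ lies in the span of $C$, so $\rank A=\rank C$. Theorem~\ref{thm:exact} therefore says that identifiability is equivalent to $V'=\emptyset$, which gives both implications. The perturbation in its proof is the one used in \cite{GDV}. An analogous criterion for Lyapunov models is \cite[Lemma 20]{DHADH}.
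\end{remark}

\subsection{Examples}

\begin{examplecont}
The minors that omit the third and second columns are $\Delta_3=2(x-p)$ and $\Delta_2=2x(x-2p)$, so $x^2=x\Delta_3-\Delta_2/2$ belongs to $\cI$. Modulo $\cI$, the first entry of $Ak$ gives $k_1\equiv x(k_2+k_3x)$. Hence $k_1^2\equiv0$ and $1\equiv y_1^4k_1^2\equiv0$, so a certificate exists. Solving as in \eqref{eq:solve} gives
\[
k_1:k_2:k_3\;=\;px^2\,:\,x(2p-x)\,:\,(x-p).
\]
\end{examplecont}

The converse of Theorem~\ref{thm:main} is false. We record an example because it bears on Section~\ref{sec:ext}.

\begin{example}\label{ex:two}
Consider the reactions
\[
\emptyset\xrightarrow{k_1}\mathrm{X}_1,\quad \mathrm{X}_1\xrightarrow{k_2}\emptyset,\quad \mathrm{X}_1\xrightarrow{k_3}\mathrm{X}_1+\mathrm{X}_2,\quad 2\mathrm{X}_1\xrightarrow{k_4}2\mathrm{X}_1+\mathrm{X}_2,\quad \mathrm{X}_2\xrightarrow{k_5}\emptyset .
\]
The rate equations are triangular, and every $k>0$ is admissible. We have
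\[
A(x,P)=\begin{bmatrix}
1&-x_1&0&0&0\\
0&0&x_1&x_1^2&-x_2\\
1&x_1-2p_{11}&0&0&0\\
0&-p_{12}&p_{11}&2x_1p_{11}&-p_{12}\\
0&0&x_1+2p_{12}&x_1^2+4x_1p_{12}&x_2-2p_{22}
\end{bmatrix}.
\]
At $\cR(k)$ with $k>0$, rows 1 and 3 give $p_{11}=x_1>0$, and row 4 then gives $p_{12}>0$. The minor on rows $1,2,4,5$ and the first four columns equals $\pm2x_1^2p_{12}^2\neq0$. By Theorem~\ref{thm:exact}, the CRN is identifiable over $\RR^5_{>0}$.

Now take $x=(1,-1)$, $P=\diag(1,-1)$, and $k=(1,1,-2,1,1)$, and choose complex $y_j$ with $y_j^2k_j=1$. Then $Ak=0$. Rows 1 and 3 coincide, as do rows 2 and 5, so every $4\times4$ minor is zero. All the generators of $\cI$ vanish at this point, and hence no certificate exists.
\end{example}

\section{Model discrimination}\label{sec:discr}

To compare mechanisms, one lets some rate constants vanish and imposes polynomial constraints. We say that polynomials $h=(h_1,\dots,h_m)$ in $(k,y)$ \emph{lift} a set $K$ if for every $k\in K$ there is a real vector $y$ with $h(k,y)=0$. The lifted representations of \cite{GDV} have this property. For any matrix $H(\theta)$ with $r$ columns and entries polynomial in some variables $\theta$, define
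\[
\cI(H,h)=\bigl\langle\, h_1,\dots,h_m,\ \text{the entries of }H(\theta)k,\ \text{the $(r-1)\times(r-1)$ minors of }H(\theta)\,\bigr\rangle .
\]
The argument of Theorem~\ref{thm:main} carries over to this setting.

\begin{lemma}\label{lem:sub}
Let $h$ lift $K\subseteq\RR^r_{\ge0}\setminus\{0\}$, and suppose that $1\in\cI(H,h)$. If $k,k'\in K$ and $H(\theta)k=H(\theta)k'=0$ for some real $\theta$, then $k'$ is a multiple of $k$.
\end{lemma}

\begin{proof}
Choose $y$ with $h(k,y)=0$ and substitute $(\theta,k,y)$ into the certificate. Some minor of $H(\theta)$ is nonzero, so \eqref{eq:solve} holds for both $k$ and $k'$ with the same $\ell$, $B$, and $b$. Since $k\ne0$, equation \eqref{eq:solve} forces $k_\ell\neq0$. Hence $k'=(k'_\ell/k_\ell)k$.
\end{proof}

This gives \cite[Theorems 4.1 and 4.2]{GDV}.

\begin{theorem}\label{thm:K}
Let $K$ be a set of admissible vectors.
\begin{enumerate}
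\item[i)] If $h$ lifts $K$ and the reduced Gr\"obner basis of $\cI(A,h)$ is $\{1\}$, then $\cR$ is stationary globally identifiable over $K$.
\item[ii)] Suppose that $\cR$ is stationary globally identifiable over $K=K_1\cup K_2$, and that no vector in $K_2$ is a positive multiple of a vector in $K_1$. Then $\cR(K_1)$ and $\cR(K_2)$ are disjoint, so the stationary distribution discriminates between the two models.
\end{enumerate}
\end{theorem}

\begin{proof}
For i), apply Lemma~\ref{lem:sub} with $H=A$ and $\theta=\cR(k)=\cR(k')$. For ii), if $k\in K_1$ and $k'\in K_2$ had the same image, then $k'$ would be a multiple of $k$. The factor would be positive, because both vectors are nonnegative and nonzero.
\end{proof}

\begin{examplecont}
Of the generators $y_j^2k_j-1$, our certificate used only the first. It therefore applies to the admissible set $K=\{k\ge0 : k_1>0,\ k_2+k_3>0\}$. In particular, the model with $k_3=0$ can be told apart from the model with $k_2=0$. The first has $p=x$ and the second has $p=x/2$.
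\end{examplecont}

\section{Identifiability with extrinsic noise}\label{sec:ext}

We turn to the augmented networks of \cite[Section 5]{GDV}. Each cell has a fixed type $u$, for instance a vector of plasmid copy numbers. The types that occur form a finite set $U\subset\RR^d_{\ge0}$, with known probabilities $\rho(u)>0$. A cell of type $u$ has rate vector $g(u)\odot k$, where $g(u)\in\RR^r_{\ge0}$ is known and $\odot$ is the entrywise product. We assume that $g(u)\odot k$ is admissible for all $u\in U$ and all $k$ in the parameter set $K\subseteq\RR^r_{\geq0}$, so that each cell has a stationary distribution. Each cell also contains reporters $\mathrm{Z}_1,\dots,\mathrm{Z}_d$. Reporter $i$ is produced at rate $\alpha_iu_i$, with $\alpha_i>0$ known, degrades with rate constant $1$, and takes part in no other reaction.

For a fixed type, the Jacobian and the diffusion matrix are block diagonal with respect to the original species and the reporters. By uniqueness in \eqref{eq:stat}, so is the covariance. Solving \eqref{eq:stat} for the reporter block, we find that the population distribution is
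\begin{equation}\label{eq:mix}
\pi_k=\sum_{u\in U}\rho(u)\,\mu_{u,k}\otimes\nu_u,\qquad \nu_u=\mathcal{N}\bigl(\alpha\odot u,\ \diag(\alpha\odot u)/\Omega\bigr),
\end{equation}
where $\mu_{u,k}=\mathcal{N}(x,P/\Omega)$ with $(x,P)=\cR(g(u)\odot k)$. These Gaussians may be degenerate, as happens when a copy number is zero.

\begin{definition}
The augmented CRN is \emph{stationary globally identifiable} over $K$ if, whenever $k,k'\in K$ and $\pi_k=\pi_{k'}$, the vector $k'$ is a scalar multiple of $k$.
\end{definition}

In \cite{GDV}, the mixture is first split into unlabeled Gaussians, and the reporter means are then used to label them. Since the laws $\nu_u$ are known in advance, we can extract the labeled components directly. As in \cite{Teicher}, the point is that the transform of $\nu_u$ is exponential in $u$.

\begin{lemma}\label{lem:mix}
If $k,k'\in K$ and $\pi_k=\pi_{k'}$, then $\cR(g(u)\odot k)=\cR(g(u)\odot k')$ for every $u\in U$.
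\end{lemma}

\begin{proof}
Fix a Borel set $E\subseteq\RR^n$ and put $\delta_u=\rho(u)\bigl(\mu_{u,k}(E)-\mu_{u,k'}(E)\bigr)$. The Gaussian moment generating function gives $\int e^{t\cdot z}\,d\nu_u(z)=e^{u\cdot w}$, where $w_i=\alpha_i\bigl(t_i+t_i^2/(2\Omega)\bigr)$. As $t$ ranges over $\RR^d_{\ge0}$, so does $w$. Integrating $1_E(x)e^{t\cdot z}$ against $\pi_k$ and $\pi_{k'}$ and subtracting, we get
\[
\sum_{u\in U}\delta_u\,e^{u\cdot w}=0\qquad\text{for all }w\in\RR^d_{\ge0}.
\]
Choose $w$ so that the numbers $u\cdot w$ are distinct, which excludes only finitely many hyperplanes. If some $\delta_u$ were nonzero, then along the ray $\tau w$, as $\tau\to\infty$, the nonzero term with the largest exponent would dominate, and the sum could not vanish. Thus every $\delta_u$ is zero. Since $E$ was arbitrary, $\mu_{u,k}=\mu_{u,k'}$, and so their means and covariances agree.
\end{proof}

For types $u^1,\dots,u^l\in U$ and variables $\theta=(x_1,P_1,\dots,x_l,P_l)$, where each $(x_i,P_i)$ is a copy of $(x,P)$, let
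\[
\bar A(\theta)=\begin{bmatrix}A(x_1,P_1)\diag(g(u^1))\\ \vdots\\ A(x_l,P_l)\diag(g(u^l))\end{bmatrix}.
\]

\begin{theorem}\label{thm:ext}
Let $h$ lift $K$, and let $H$ consist of any selection of rows of $\bar A$. If the reduced Gr\"obner basis of $\cI(H,h)$ is $\{1\}$, then the augmented CRN is stationary globally identifiable over $K$.
\end{theorem}

\begin{proof}
Suppose that $\pi_k=\pi_{k'}$. By Lemma~\ref{lem:mix}, the values $(x_i,P_i)=\cR(g(u^i)\odot k)$ are the same for $k$ and $k'$. At this $\theta$, equation \eqref{eq:lin} gives $H(\theta)k=H(\theta)k'=0$. Admissibility ensures that $0\notin K$, so Lemma~\ref{lem:sub} applies.
\end{proof}

\begin{remark}
Taking all rows gives \cite[Theorem 5.2]{GDV}, and taking only the rows that come from $f=0$ gives \cite[Theorem 5.3]{GDV}. In the ideals displayed there, each minor is multiplied by $k$. Those ideals are contained in ours, so the statements are covered as printed.
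\end{remark}

Lemma~\ref{lem:mix} also shows that extrinsic noise with reporters preserves identifiability.

\begin{theorem}\label{thm:preserve}
Let $K=\RR^r_{>0}$. If $\cR$ is stationary globally identifiable over $K$ and $g(u)>0$ for at least one $u\in U$, then the augmented CRN is stationary globally identifiable over $K$.
\end{theorem}

\begin{proof}
If $\pi_k=\pi_{k'}$, then Lemma~\ref{lem:mix} and the identifiability of $\cR$ give $g(u)\odot k'=\lambda\,g(u)\odot k$ for this $u$ and some scalar $\lambda$. Dividing entrywise by $g(u)$ gives $k'=\lambda k$.
\end{proof}

\begin{remark}
This contains \cite[Theorem 5.4]{GDV}, which assumes $g(u)>0$ for every $u$. The argument given there deduces from identifiability that a reduced Gr\"obner basis equals $\{1\}$. Example~\ref{ex:two}, with a single type and $g=(1,\dots,1)$, shows that this step can fail. The proof above does not need it.
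\end{remark}

\begin{examplecont}
Let $U=\{0,1,2\}$ and $g(u)=(u,1,1)$. The vector $(0,k_2,k_3)$ is admissible for $k_2,k_3>0$, with $x=p=0$. Since $g(1)>0$, Theorem~\ref{thm:preserve} shows that the augmented CRN is identifiable over $\RR^3_{>0}$, even though some cells carry no copy of the gene.
\end{examplecont}

\section{Conclusion}

The Gr\"obner basis test of Grunberg and Del Vecchio follows from substituting the true parameters into a certificate and solving a square linear system. The same step proves the test for constrained parameter sets. Combined with the independence of distinct exponentials, it proves the test for finitely many cell types with calibrated reporters. All of these statements concern the LNA with a unique, exponentially stable equilibrium. We have not treated extrinsic noise without reporters, for which \cite[Theorem 5.1]{GDV} gives a conditional result. In that case Lemma~\ref{lem:mix} is unavailable, and the components must be labeled by other means.

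\end{document}
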